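# Instance Optimality of Adaptive Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximate value iteration needs a partition of the state space, and the best partition depends on the unknown optimal value function. We show that finding it costs little more than knowing it. Suppose that $N$ cells, each carrying a polynomial of any fixed degree or a few such polynomials joined along kinks or jumps, can represent the optimal value function within $c(1-\gamma)^2\varepsilon$. Without knowing the cells or their number, our algorithm computes a solution with certified error $\varepsilon$. Its memory and its number of local Bellman residual tests are linear in $N$, up to a factor polynomial in $1/(1-\gamma)$ and the bit precision. The process may be stochastic, and no continuity is assumed. For semialgebraic deterministic models the running time is polynomial in $N$, and it is linear for finitely many actions and bi-Lipschitz dynamics. The usual rule of refining where the residual is large can need exponentially more cells.**

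## I. Introduction

Model-based reinforcement learning (RL) in a continuous state space relies on an approximator of the value function. For interpolating approximators, value iteration converges, and its error is bounded in terms of the best error that the approximator allows [1], [2]. Buşoniu, Ernst, De Schutter, and Babuška [3] used such a bound to prove that fuzzy Q-iteration is consistent under Lipschitz conditions. Their partition is chosen in advance and is refined everywhere. They closed by asking for a method that, given an accuracy, finds an approximator with few membership functions.

Many adaptive methods exist [4]–[6]. Grüne [4] refines where the Bellman residual is large and proves a posteriori error bounds. Munos and Moore [5] add a heuristic measure of the influence of one cell on others. Adaptive discretization has regret bounds in terms of a zooming dimension for Lipschitz problems [7]. Approximate linear programming competes with the best element of a given linear space or $\ell_1$ ball [8], [9], and max-plus bases can be grown greedily [10]. To our knowledge, no method has been shown to cost about as little as the *best* partition for the problem at hand. Guarantees of that kind are central in the theory of finite elements for elliptic equations [11], [12], where they rest on an energy structure that the Bellman equation lacks.

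In this paper, we prove such a guarantee for all discounted problems with bounded rewards and a fixed state dimension. We call it instance optimality, allowing factors polynomial in the horizon and the bit precision. The competing approximator may have any polynomial order, and kinks or jumps at unknown positions inside its cells. For example, a value function that is locally a maximum of finitely many $C^{k+1}$ functions in $d$ dimensions is computed with about $\varepsilon^{-d/(k+1)}$ residual tests, as if it had no kinks.

The obstacle is that a large residual in a cell may be caused by an error somewhere else. Our algorithm keeps an upper bound on the optimal value function, so that a large residual proves an overestimate. An overestimate can be traced along one optimistic trajectory, and a random step of this trajectory is at fault often enough to pay for the false accusations.

Several ingredients are borrowed. Optimistic trajectories are used in real-time dynamic programming [13], and refinement along a spurious trajectory is used in verification [14]. Xie and Jiang [15] partition a space by the quantized values of candidate functions. Repeated doubling of weights is due to Clarkson [16]; see also [17]. Correcting the previous iterate, rather than replacing it, amounts to potential-based shaping [18].

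Section II states the RL problem, and Section III gives the algorithm. Section IV proves instance optimality and bounds the running time. Section V contains an application and two lower bounds, and Section VI lists open questions.

## II. Reinforcement Learning

Consider a Markov decision process with state space $X=[0,1]^d$, action space $U$, reward function $\rho$ with $|\rho|\le1$, and discount factor $\gamma\in(0,1)$. Action $u$ in state $x$ leads to a state $x'$ with distribution $f(x,u)$. For a deterministic process we write $x'=f(x,u)$. The data are only assumed to be Borel. Let $H=\lceil 1/(1-\gamma)\rceil$, and define

$$Q_V(x,u)=\rho(x,u)+\gamma\,\mathrm E\,V(x'),\qquad [TV](x)=\sup_{u\in U}Q_V(x,u).$$

The optimal value function satisfies $V^*=TV^*$ and $|V^*|\le H$ [19]. Since $T$ is monotone,

$$V\ge V^*\ \Longrightarrow\ V^*\le TV\le V^*+\gamma\|V-V^*\|_\infty. \tag{1}$$

The difference $V-TV$ is the *residual* of $V$.

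Given $\varepsilon\in(0,1)$, the goal is a function $V$ with $V^*\le V\le V^*+\varepsilon$ everywhere. Then $Q_V$ is within $\varepsilon$ of the optimal Q-function, and a policy that is greedy in $Q_V$ loses at most $H\varepsilon$.

## III. Adaptive Value Iteration

We first describe the approximators with which the algorithm competes. The dimension $d$ and a degree $k$ are fixed throughout, and constants may depend on them. Two integers $J,b\ge1$ are inputs.

Let $\mathcal P$ be the set of polynomials of degree at most $k$ with coefficients in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Put $B=\lceil\log_2|\mathcal P|\rceil=O(b)$. Dyadic cubes are taken half-open, except along the boundary of $X$, so that they form partitions.

A *patch* on a cube is given by $J$ polynomials from $\mathcal P$. Their signs divide the cube into classes, and on each class the patch equals one of the $J$ polynomials. An *approximator of size $N$* is a partition of $X$ into $N$ dyadic cubes of side at least $2^{-b}$, with a patch on each cube. Define

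$$N^*(\sigma)=\min\{N:\ \text{some approximator } g \text{ of size } N \text{ has } \|g-V^*\|_\infty\le\sigma\}.$$

With $J=1$ these are adaptive meshes of degree $k$. Constant $J$ permits kinks and jumps along curved surfaces inside a cube. With large $J$, a single patch describes an arbitrary triangulation. Up to rounding, it also describes the value function given by a triangular fuzzy partition [3] with freely placed cores.

*Assumption 1 (Residual tests):* For a piecewise polynomial $V$, a semialgebraic set $R$ inside one cube of its partition, and a number $t$, the model can answer the following.

1.1. Is $V-TV\le t$ on $R$? If not, it returns a state $x\in R$ where this fails.

1.2. Is $V-TV\ge t$ on $R$? If not, it returns $(y,u)\in R\times U$ with $V(y)-Q_V(y,u)<t$.

These are one-step tests of the quantity used as an error indicator in [4]. Point evaluations of the model cannot replace them. A reward supported on one unknown cube of side $2^{-b}$, with $f(x,u)=x$, gives $N^*(0)=O(b)$, yet locating it takes order $2^{db}$ evaluations. Section IV implements the tests for semialgebraic models.

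The algorithm performs sweeps $\ell=0,\dots,I-1$. It starts from $V_0=H$ on the partition $\{X\}$. The error bound before sweep $\ell$ is

$$e_\ell=2H\Big(1-\frac1{2H}\Big)^\ell,$$

and $I=O(H\log(H/\varepsilon))$ is the first index with $e_I\le\varepsilon$. Within sweep $\ell$, write

$$e=e_\ell,\qquad m=40H^2,\qquad \tau=e/m,\qquad \eta=e/(4H). \tag{2}$$

Three more parameters, a sample size $s$, an age limit $A$, and a probability $q$, are fixed in Section IV.

*Regions.* The *level* of $p\in\mathcal P$ at $x$ is

$$\lambda_p(x)=\big\lceil (V_\ell(x)-p(x))/\tau\big\rceil$$

if this integer lies in $[-1,m+1]$, and $\lambda_p(x)=\infty$ otherwise. We say that $p$ *covers* $x$ if its level there is finite. We say that $p$ *separates* $x$ from $y$ if its sign or its level differs at the two points.

Each cube of the current partition has an age, a weight for every $p\in\mathcal P$, and a sample of $s$ polynomials. The sample is drawn independently, with probabilities proportional to the weights. The *regions* of the cube are the classes of points that no sampled polynomial separates. Each region $R$ has an integer parameter $\theta_R$, and the working value function is

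$$V=V_\ell-\tau\theta_R\quad\text{on }R. \tag{3}$$

Whenever a cube draws a new sample, its regions are recomputed and their parameters are set to zero. To *reset* a cube is to set its weights to 1 and its age to 0, and to draw a new sample.

*Events.* An *event* on a cube $K$ with a set $E\subseteq\mathcal P$ doubles the weights in $E$ and adds one to the age of $K$. If the age is below $A$, then $K$ draws a new sample. Otherwise $K$ is split into its $2^d$ children, which are reset. A cube of side $2^{-b}$ is reset instead of being split.

*Sweep.* Reset all cubes and mark them unfinished. While an unfinished cube $K$ exists, perform the first of the following steps that applies.

1. If some $x\in K$ is covered by no sampled polynomial, apply an event on $K$ with $E=\{p:p\text{ covers }x\}$.
2. If $V-TV\le\eta$ on $K$, mark $K$ finished. On each region $R$ of $K$, choose a sampled $p$ that covers $R$ and record
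$$V_{\ell+1}=p+\tau(\lambda_p-\theta_R). \tag{4}$$
3. Otherwise, run a walk from the state returned by the test.

Finished cubes still take part in walks and events, but their record (4) does not change. Children inherit the mark and the record of their parent.

*Walk.* A step of a walk at a state $x$, lying in region $R$ of cube $K$, proceeds as follows.

- (a) If $V-TV\ge\tau$ on $R$, add one to $\theta_R$ and stop.
- (b) Otherwise the test returns $(y,u)$. With probability $q$, apply an event on $K$ with $E=\{p:p\text{ separates }x\text{ from }y\}$ and stop.
- (c) If no event occurred, stop with probability $1-\gamma$. Otherwise draw $x'$ from $f(y,u)$ and take the next step at $x'$.

In every event, the set $E$ is disjoint from the current sample of the cube.

*Proposition 1:* The following hold for every outcome of the random choices.

1.1. *(Correctness)* During sweep $\ell$, $V^*\le V\le V_\ell\le V^*+e_\ell$. If the algorithm stops, then $V^*\le V_I\le V^*+\varepsilon$.

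1.2. *(Local size)* On each cube, $V_\ell$ and $V$ have $O((Is^2m^2)^d)$ polynomial pieces, and the same bound holds for the number of regions. While a cube keeps one sample, step (a) succeeds on it at most
$$\Lambda=C_0\,m\,(Is^2m^2)^d$$
times, where $C_0\ge1$ is a constant.

*Proof:* Assume $V^*\le V_\ell\le V^*+e_\ell$, which holds for $\ell=0$. A new sample restores $V=V_\ell$ on its cube. Step (a) replaces $V$ on $R$ by $V-\tau\ge TV\ge V^*$. Hence $V^*\le V\le V_\ell$ throughout the sweep, and $\theta_R\le m$.

When (4) is recorded, the definition of the level gives $V\le V_{\ell+1}\le V+\tau$ on $K$. By (1) and (2),

$$V^*\le V_{\ell+1}\le TV+\eta+\tau\le V^*+\gamma e+\eta+\tau\le V^*+e_{\ell+1}.$$

This proves 1.1.

For 1.2, suppose that on a cube the signs of a list $\Pi$ of polynomials determine which member of a list $\mathcal C$ equals $V_\ell$, with $|\mathcal C|\le s(2m+3)$. This holds for $\ell=0$ with $\Pi$ empty. Add to $\Pi$ the sampled polynomials $p$, and all $g-p-i\tau$ with $g\in\mathcal C$ and $-2\le i\le m+1$. These are $O(s^2m^2)$ polynomials. The signs of the enlarged list determine the region.

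By (4), $V_{\ell+1}$ then has the same form, with a new list $\mathcal C$ consisting of the $p+i\tau$ with $|i|\le m+1$. Thus $|\Pi|=O(Is^2m^2)$ at all times. Finally, $n$ polynomials of bounded degree realize $O(n^d)$ sign vectors [20], and each $\theta_R$ increases at most $m$ times. ■

## IV. Optimality Analysis

This section bounds the cost of the algorithm in terms of the best approximator.

*Assumption 2:* The number $N=N^*\big(\varepsilon/(40H^2)\big)$ is finite.

Fix an approximator that attains this minimum. It is used only in the analysis. Since $e_\ell>\varepsilon$ for $\ell<I$, its error is at most $\tau$ in every sweep.

Call a dyadic cube *regular* if it lies inside a cube of this approximator. The $J$ polynomials of the corresponding patch are its *reference polynomials*. The irregular cubes are the internal nodes of a tree with $N$ leaves, so there are fewer than $N$ of them, and all have side greater than $2^{-b}$.

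An event is a *hit* if its cube is irregular, or if its set $E$ contains a reference polynomial. At any state $x$ of a regular cube, the reference polynomial $p$ selected by the patch satisfies

$$-\tau\le V_\ell(x)-p(x)\le(m+1)\tau. \tag{5}$$

So $p$ covers $x$, and every event in step 1 of a sweep is a hit.

A step of a walk is *informative* if it reaches (b) and the event there, if applied, would be a hit. It is *useful* if it is informative or succeeds in (a). The first lemma shows that walks find the cause of a large residual.

*Lemma 1 (Tracing an overestimate):* Let $q\le1/m$. Conditionally on the past, each walk contains a useful step with probability at least $1/(8H)$.

*Proof:* The function $V$ does not change before the last step of a walk. Put $\Delta=V-V^*$, so that $0\le\Delta\le e$. At the initial state $x_0$, (1) gives

$$\Delta(x_0)\ge V(x_0)-[TV](x_0)>\eta.$$

Consider a step at $x$ that is not useful, with returned pair $(y,u)$. We have $V(y)<Q_V(y,u)+\tau$ and $V^*(y)\ge Q_{V^*}(y,u)$. Subtracting,

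$$\Delta(y)\le\tau+\gamma\,\mathrm E\,\Delta(x').$$

The cube is regular, and no reference polynomial separates $x$ from $y$. The patch therefore selects the same $p$ at both points. By (5), $p$ has the same finite level there. So $V_\ell-p$ differs by at most $\tau$ between $x$ and $y$, and $V_\ell-V^*$ differs by at most $3\tau$. The two points lie in one region, so (3) gives $\Delta(x)\le\Delta(y)+3\tau$. Since $qe\le\tau$,

$$\Delta(x)\le5\tau+\gamma(1-q)\,\mathrm E\,\Delta(x'). \tag{6}$$

Let $x_t$ be the state at step $t$. Put $D_t=\Delta(x_t)$ if step $t$ is reached and no earlier step was useful, and $D_t=0$ otherwise. Step $t$ is reached with probability at most $\gamma^t$. After a step that is not useful, the walk continues with probability $\gamma(1-q)$. Hence (6) yields

$$\mathrm E D_t-\mathrm E D_{t+1}\le e\,\Pr(\text{step }t\text{ is the first useful one})+5\tau\gamma^t.$$

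Summing over $t$ gives $\eta<e\Pr(\text{some step is useful})+5\tau H$. By (2), $\eta-5\tau H=e/(8H)$. ■

The second lemma limits the harm done by events that are not hits. For a sample, let $\mu$ be the largest fraction of the total weight held by a possible event set that is disjoint from the sample.

*Lemma 2 (Samples):* There is a constant $C_1$ such that, for any $r\ge1$, a fresh sample of size $s=\lceil2r(C_1mB+\ln 2r)\rceil$ satisfies $\mathrm E\mu\le1/r$, conditionally on the past.

*Proof:* The value $p(x)$ is linear in the coefficients of $p$. The sign and level of $p$ at $x$ are therefore determined by $m+6$ half-spaces in the coefficient space. That space has fixed dimension, so half-spaces cut out at most $2^{O(B)}$ subsets of $\mathcal P$. An event set depends on at most two states, so there are at most $\exp(C_1mB)$ possible event sets.

A set holding more than a fraction $1/(2r)$ of the weight is missed with probability at most $\exp(-s/(2r))$. A union bound gives $\Pr(\mu>1/(2r))\le1/(2r)$. Since $\mu\le1$, the claim follows. ■

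We now fix the parameters:

$$\kappa=16H^2,\qquad r=2^{d+3}\kappa J,\qquad A=2^{d+2}\kappa JBI,\qquad q=\frac1{2^{d+4}H^2\Lambda}, \tag{7}$$

with $s$ from Lemma 2 and $\Lambda$ from Proposition 1. None of them depends on $N$, and $q\le1/m$. Below, $P$ denotes a polynomial in $H$, $J$, $b$, and $\log(1/\varepsilon)$ that depends only on $d$ and $k$. It may change from line to line.

***Proposition 2 (Instance optimality):*** Under Assumptions 1 and 2, the algorithm stops almost surely and returns $V_I$ with $V^*\le V_I\le V^*+\varepsilon$. Moreover:

2.1. The expected number of cubes is $O\big(NH^3\log(H/\varepsilon)\big)$, and each cube carries at most $P$ polynomial pieces.

2.2. The expected total number of residual tests is at most $NP$.

2.3. Without further access to the model, $V_I$ can be reduced to an approximator with real coefficients, error at most $3\varepsilon$, and size at most $N^*(\varepsilon)$.

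*Proof:* Condition on the start of sweep $\ell$, when there are $N_\ell$ cubes. Truncate the sweep after a fixed number of passes through its loop, so that all expectations are finite. The bounds below do not depend on this number, and extend to the whole sweep by monotone convergence.

Let $Y$ count events, $Y_1$ events in step 1, and $Z$ hits. Let $W$ count the steps of all walks, and $W'$ the informative steps. At most $N_\ell+2^dY$ samples are drawn.

*A fixed fraction of the events are hits.* A walk has expected length at most $H$. By Lemma 1, $\mathrm EW$ is at most $8H^2$ times the expected number of useful steps. Proposition 1.2 then gives

$$\mathrm EW\le8H^2\big[\Lambda(N_\ell+2^d\,\mathrm EY)+\mathrm EW'\big]. \tag{8}$$

The coin in (b) is independent of the past, so

$$\mathrm EY\le\mathrm EY_1+q\,\mathrm EW,\qquad \mathrm EZ=\mathrm EY_1+q\,\mathrm EW'.$$

Because $8H^2q\Lambda=2^{-d-1}$, substitution of (8) gives $\mathrm EY\le8H^2\mathrm EZ+N_\ell/2+\mathrm EY/2$. That is,

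$$\mathrm EY\le\kappa\,\mathrm EZ+N_\ell. \tag{9}$$

*There are few hits.* An irregular cube is split after $A$ events, so irregular cubes account for at most $NA$ hits.

Call the period from a reset of a cube until its next reset, its splitting, or the end of the sweep a *life*. There are at most $N_\ell+2^dY/A$ lives. Suppose that a regular cube has $z$ hits in one life. Some reference polynomial is then doubled at least $z/J$ times, so the total weight reaches at least $2^{z/J}$.

The total weight starts at no more than $2^B$. Each event multiplies it by at most $1+\mu$, where $\mu$ belongs to the sample that the event discards. Since $\log_2(1+\mu)\le2\mu$,

$$z\le JB+2J\sum\mu,$$

where the sum runs over the samples of that life.

Add these bounds, and extend the sum to all samples drawn in the sweep. Each term has conditional mean at most $1/r$ when its sample is drawn. Therefore

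$$\mathrm EZ\le NA+JB\Big(N_\ell+\frac{2^d\,\mathrm EY}{A}\Big)+\frac{2J}{r}\big(N_\ell+2^d\,\mathrm EY\big). \tag{10}$$

*Combining the bounds.* Insert (10) into (9). By (7), each of the two terms in $\mathrm EY$ on the right has coefficient at most $1/4$. The coefficient of $N_\ell$ is at most $2\kappa JB$. Hence

$$\mathrm EY\le2\kappa NA+4\kappa JB\,N_\ell. \tag{11}$$

Since $\mathrm EW'\le\mathrm EY/q$, (8) and (11) give $\mathrm EW\le(N+N_\ell)P$. Each split takes $A$ events, so

$$\mathrm EN_{\ell+1}\le N_\ell+\frac{2^d\,\mathrm EY}{A}\le\Big(1+\frac1I\Big)N_\ell+2^{d+1}\kappa N.$$

Every pass through the loop applies an event, finishes a cube, or runs a walk. The sweep thus ends almost surely, after at most $2W+N_{\ell+1}$ tests. Iterating from $N_0=1$ gives

$$\mathrm EN_I\le3\,(1+2^{d+1}\kappa IN).$$

This proves 2.1, and summing over the sweeps proves 2.2.

For 2.3, start from $X$ and split a cube only if no patch with real coefficients is within $2\varepsilon$ of $V_I$ on it. No cube of an approximator attaining $N^*(\varepsilon)$ is split, because its own patch passes this test. The resulting partition therefore has at most $N^*(\varepsilon)$ cubes, and its patches are within $3\varepsilon$ of $V^*$. ■

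### Semialgebraic models

It remains to show that the tests and the large set $\mathcal P$ hide no exponential cost. Call a deterministic model *semialgebraic* if $\gamma$ is rational, $U$ has fixed dimension, and $U$ and the graphs of $f$ and $\rho$ are given by Boolean combinations of rational polynomial inequalities of bounded degree. This includes piecewise affine systems, saturations, and discontinuous rewards. From now on, $P$ is also polynomial in the length of this description, and may depend on the fixed parameters of the model.

*Proposition 3 (Running time):* For a semialgebraic model satisfying Assumption 2, the algorithm stops within $N^cP$ bit operations with probability at least $1/2$. The exponent $c$ depends only on the dimensions of $X$ and $U$. One can take $c=1$ if $U$ is a fixed finite set and, for a fixed $L_f$,

$$L_f^{-1}\|x-y\|\le\|f(x,u)-f(y,u)\|\le L_f\|x-y\|. \tag{12}$$

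*Proof:* We use two known results.

- A first-order formula over the reals, with a fixed number of variables and polynomials of bounded degree, can be decided in polynomial time. The exponent depends only on the number of variables. A witness can be found whose coordinates are algebraic of bounded degree, with bit size polynomial in that of the coefficients [20].
- Integer points in a rational polytope of fixed dimension can be counted in polynomial time [21].

All polynomials in Proposition 1.2 have coefficients of bit size at most $P$. Regions and uncovered states are thus found in time $P$. A residual test is a formula of the above kind, of length at most $N_IP$. The pair $(y,u)$ depends on $x$ only through its region, so algebraic degrees do not grow along a walk.

The weights of a cube are stored as the list of its events. By the proof of Lemma 2, they are constant on the faces of an arrangement of $O(Am)$ hyperplanes in the coefficient space. Each hyperplane has the form $p(x)=t$, with $x$ and $t$ algebraic of bounded degree. By Liouville's inequality, $|p(x)-t|$ is either zero or at least $2^{-P}$ for $p\in\mathcal P$. Each half-space can therefore be replaced by a rational one containing the same elements of $\mathcal P$. Counting lattice points gives the weight of each face, and repeated bisection draws a uniform point from a face. A sample thus takes expected time $P$. Proposition 2 and Markov's inequality give the first claim.

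Now assume (12) and finite $U$. For a dyadic cube $G$ with center $x_G$, let $\mathcal N(G)$ consist of the dyadic cubes of the same side within distance $L_f\operatorname{diam}G$ of some $f(x_G,u)$. These $O(1)$ cubes cover $f(G,U)$.

To run a test in $K$, start with $G=K$. If the algorithm has split no member of $\mathcal N(G)$, the test on $G$ involves $O(1)$ current cubes and takes time $P$. Otherwise, treat the children of $G$ recursively. Let $v(K)$ be the number of cubes visited. It can only grow with time, and it equals 1 if $K$ has side $2^{-b}$.

By the lower bound in (12), a split cube belongs to $\mathcal N(G)$ for only $O(1)$ cubes $G$. So $O(N_I)$ distinct cubes $G$ are ever subdivided in tests. Each lies in at most $b+1$ dyadic cubes. The final values of $v(K)$, summed over all cubes ever created, are therefore $O(bN_I)$.

Tests on cubes of side $2^{-b}$ cost $NP$ in expectation. Call a test on a larger cube *charged* if it finishes the cube, succeeds in (a), or leads to an event in (b). Such a cube has at most $1+A\Lambda+A$ charged tests per sweep. The sum of $v(K)$ over charged tests is thus at most $N_IP$.

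A failed test in (a) is charged with probability $q$, independently of $v(K)$. A failed test in step 2 is followed at once by a test in (a) on the same cube. The expected sum over all tests on larger cubes is therefore at most $2/q$ times the expected sum over the charged ones. This is at most $NP$, and Markov's inequality completes the proof. ■

For fixed $J$, the fitting test in Proposition 2.3 also has a fixed number of variables, so the reduction takes polynomial time.

The inputs $J$ and $b$ need not be known. Every output is correct by Proposition 1.1, so one can run copies for all pairs of powers of two, giving the copy $(J,b)$ a share $1/(4Jb)$ of the time.

## V. Examples

### Value functions with kinks

Suppose that every state has a neighborhood on which $V^*$ is the maximum of finitely many $C^{k+1}$ functions. By compactness, some fixed number $M$ of such functions suffices on every small cube.

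Cover $X$ with cubes of side proportional to $\sigma^{1/(k+1)}$, and replace each function by its rounded Taylor polynomial. The signs of the pairwise differences select the largest one. This is a patch with $J=M(M+1)/2$ and $b=O(\log(1/\sigma))$, so $N^*(\sigma)=O(\sigma^{-d/(k+1)})$. For fixed $\gamma$, Proposition 2 gives an expected

$$\varepsilon^{-d/(k+1)}\,\log^{O(1)}(1/\varepsilon)$$

residual tests. If the branches are $C^\infty$ and the model is semialgebraic, Proposition 3 gives running time $O(\varepsilon^{-a})$ for any $a>0$, by taking $k$ large.

In comparison, the bound of [3] calls for order $\varepsilon^{-d}$ cores. Max-plus expansions in quadratic functions need order $\varepsilon^{-d/2}$ terms, even for smooth functions [22].

### Refining where the residual is large

The usual adaptive rule starts from $\{X\}$ and repeats the following. It solves the Bellman equation at the vertices with multilinear interpolation, and then splits every cube whose largest absolute residual is at least a fixed fraction of the overall maximum.

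*Proposition 4:* Fix $\gamma\ge1/2$. For arbitrarily small $\varepsilon$ there is a problem in two dimensions, with affine dynamics and uniformly Lipschitz data, on which this rule needs at least $1/(4\varepsilon)$ cubes to reach error $\varepsilon$. On the same problem, $O(\log(1/\varepsilon))$ cubes with bilinear pieces represent $V^*$ exactly.

*Proof:* Let $\delta=2^{-b}$, $\varepsilon=\delta/2$, and $w(t)=\max(0,1-|t-\delta|/\delta)$. Use a single action, and put

$$\psi(x)=\delta\,w(x_1)w(x_2),\qquad f(x)=(x_1,\delta),$$

$$\rho(x)=\psi(x)-\gamma\psi(f(x))=\delta\,w(x_1)\big(w(x_2)-\gamma\big).$$

Then $V^*=\psi$. Splitting the cube at the origin $b$ times gives $3b+1$ cubes on which $\psi$ is bilinear.

As long as all cubes have side at least $2\delta$, the reward vanishes at every vertex. The computed solution is then zero, and its error is $\delta$. The largest absolute residual is $\gamma\delta$ on each cube touching the edge $x_1=0$, and zero on all other cubes. Every cube on that edge is therefore split in every round. After $b-1$ rounds there are $2^{b-1}=1/(4\varepsilon)$ of them, and the error is still $\delta$. ■

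On this problem, our algorithm with $k=2$ and $J=1$ creates $O(\log^2(1/\varepsilon))$ cubes in expectation.

### The loss in the horizon

Assumption 2 refers to accuracy of order $\varepsilon/H^2$. Some power of $H$ is unavoidable.

*Proposition 5:* Let $a<1$ and $c_0>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm solves semialgebraic models to accuracy $\varepsilon$ in time polynomial in $P$ and $N^*(c_0\varepsilon/H^a)$.

*Proof:* Take a Subset Sum instance with positive items $a_0,\dots,a_{n-1}$ of total at most 1, and target $t$. Let $X=[0,1]^2$, $U=\{0,1\}$, and $\gamma=1-1/H$ with $H\ge2n$. Divide the range of $x_1$ into $n$ equal strips.

In strip $i<n-1$, the reward is zero and the next state is $\big((i+1)/n,\ \min(1,x_2+ua_i)\big)$. In the last strip the next state is the origin. The reward there is $1/H$ if $x_2+ua_{n-1}=t$, and zero otherwise.

Let $v=V^*(0)$. If the instance has no solution, $v=0$. Otherwise

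$$v=\frac{\gamma^{n-1}}{H(1-\gamma^n)}\ge\frac1{2n}.$$

Accuracy $\varepsilon=1/(5n)$ therefore decides the instance.

Every state reaches the origin within $n$ steps and earns at most $1/H$ on the way. So $\gamma^nv\le V^*\le v+1/H$, which gives $\|V^*-v\|_\infty\le1/H$. A constant with $b=O(\log H)$ bits has error at most $2/H$. Some $H$ polynomial in $n$ satisfies $2/H\le c_0\varepsilon/H^a$, and then $N^*(c_0\varepsilon/H^a)=1$. ■

### Discussion

The reward in Proposition 4 is a pure shaping term, the construction that degraded performance in the experiment of [3]. An error at one point produces a large residual along a whole line, although $V^*$ is zero on almost all of that line. The cost of the residual rule is governed by these transient errors. The cost bound of Proposition 2 depends only on $V^*$.

## VI. Conclusions and Future Work

A discounted problem can be solved at a cost linear in the size of the best adaptive approximator of its value function, up to factors polynomial in the horizon, the patch complexity, and the precision. The guarantee covers every polynomial order, allows kinks and algebraic jumps at unknown positions, and needs no continuity of the model.

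The factor $P$ has a high degree that grows with $d$, and the algorithm has not been tested numerically. Reducing this factor is the main practical task. The best power of the horizon in Assumption 2 lies between 1 and 2, and we do not know its value. The cost is linear in the number of cubes but only polynomial in $J$, so a linear bound against arbitrary anisotropic triangulations is also open.

## References

[1] G. Gordon, "Stable function approximation in dynamic programming," in *Proc. ICML*, 1995.

[2] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[3] L. Buşoniu, D. Ernst, B. De Schutter, and R. Babuška, "Consistency of fuzzy model-based reinforcement learning," in *Proc. FUZZ-IEEE*, 2008.

[4] L. Grüne, "An adaptive grid scheme for the discrete Hamilton–Jacobi–Bellman equation," *Numerische Mathematik*, vol. 75, 1997.

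[5] R. Munos and A. Moore, "Variable resolution discretization in optimal control," *Machine Learning*, vol. 49, 2002.

[6] A. E. Golpashin, M. T. Clark, and B. A. Conway, "Adaptive grid refinement for optimal feedback control," arXiv:2610.29368, 2026.

[7] S. R. Sinclair, S. Banerjee, and C. L. Yu, "Adaptive discretization in online reinforcement learning," arXiv:2110.15843, 2021.

[8] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, vol. 51, 2003.

[9] M. Petrik, G. Taylor, R. Parr, and S. Zilberstein, "Feature selection using regularization in approximate linear programs for Markov decision processes," in *Proc. ICML*, 2010.

[10] F. Bach, "Max-plus matching pursuit for deterministic Markov decision processes," arXiv:1906.08524, 2019.

[11] P. Binev, W. Dahmen, and R. DeVore, "Adaptive finite element methods with convergence rates," *Numerische Mathematik*, vol. 97, 2004.

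[12] L. Diening, C. Kreuzer, and R. Stevenson, "Instance optimality of the adaptive maximum strategy," *Foundations of Computational Mathematics*, vol. 16, 2016.

[13] A. G. Barto, S. J. Bradtke, and S. P. Singh, "Learning to act using real-time dynamic programming," *Artificial Intelligence*, vol. 72, 1995.

[14] E. Clarke, O. Grumberg, S. Jha, Y. Lu, and H. Veith, "Counterexample-guided abstraction refinement," in *Proc. CAV*, 2000.

[15] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *Proc. ICML*, 2021.

[16] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[17] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete & Computational Geometry*, vol. 14, 1995.

[18] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

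[19] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[21] A. I. Barvinok, "A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed," *Mathematics of Operations Research*, vol. 19, 1994.

[22] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," in *Proc. IEEE CDC-ECC*, 2011.
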